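\documentclass{article}

\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of the rate of convergence for nearest neighbor estimators with uniform design and smoothness $1<p\le 1.5$}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
Consider estimating $m(x):={\bf E}(Y|X=x)$ from $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$, the conditional variance of $Y$ is bounded, and $m$ is $(p,C)$-smooth with $1<p\le1.5$.
Ayano (2011) showed that the $k$ nearest neighbor estimator with $k=\lfloor n^{2p/(2p+d)}\rfloor$ has expected $L_2$ error $O(n^{-2p/(2p+d)})$.
We give a short, self-contained proof with an explicit constant.
Using a device from classical consistency proofs, we replace the $k$ nearest neighbors by the sample points in a fixed ball of probability $k/n$. After that, only the mean and variance of sums of independent variables are needed.
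As in Ayano's proof, the constant depends on the maximum of $\|\nabla m\|$ on the cube. The original statement omits this dependence, and we show that it cannot be removed.
\end{abstract}

\section{Introduction}
Suppose that a real response $Y$ is to be predicted from a random vector $X\in\mathbb{R}^d$. Under squared loss the best predictor is the regression function $m(x):={\bf E}(Y|X=x)$.
An estimator $m_n$ of $m$ is built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and we measure its quality by the expected $L_2$ error
\[R(m_n):={\bf E}\left(m_n(X)-m(X)\right)^2,\]
where $X$ is independent of the data.

For $x\in\mathbb{R}^d$, list the data as $(X_{1,x},Y_{1,x}),\dots,(X_{n,x},Y_{n,x})$ by increasing distance $\|X_i-x\|$, with ties resolved by index. The $k$-NN (nearest neighbor) estimator, $1\le k\le n$, is
\[m_n(x)=\frac1k\sum_{i=1}^kY_{i,x}.\]

We need the notion of $(p,C)$-smoothness only for $1<p\le1.5$. In this range it means that the first partial derivatives of $m:\mathbb{R}^d\to\mathbb{R}$ exist and satisfy $|\partial_sm(x)-\partial_sm(z)|\le C\|x-z\|^{p-1}$ for all $x,z$ and $s=1,\dots,d$. Such a function is continuously differentiable, and
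\begin{equation}
\|\nabla m(x)-\nabla m(z)\|\le\sqrt d\,C\|x-z\|^{p-1}.\label{holder}
\end{equation}
Given $C,\sigma>0$, a distribution of $(X,Y)$ belongs to $\mathcal{D}(p,C,\sigma)$ if it meets three conditions:

\vspace{1ex}

(I) the law of $X$ is uniform on $Q:=[0,1]^d$;

\vspace{1ex}

(II) ${\bf Var}(Y|X=x)\le\sigma^2$;

\vspace{1ex}

(III) the regression function is $(p,C)$-smooth.

\vspace{1ex}

No estimator converges faster than $n^{-2p/(2p+d)}$ uniformly on this class (Stone, 1982; Gy\"orfi et al., 2002, p.38).
Gy\"orfi et al. (2002, p.96) conjectured that a $k$-NN estimator reaches this rate for $1<p\le1.5$, and Ayano (2011) proved it.
The difficulty lies in the linear part of $m$. Its contributions from the different neighbors must cancel, but the neighbors are dependent, and they fill a ball of random radius which may cross the boundary of $Q$.

We give a proof of Ayano's theorem in which the random radius never appears.
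The ball around $x$ of probability $k/n$ contains exactly the $N$ nearest neighbors of $x$, where $N$ is binomial with mean $k$.
Summing over $N$ neighbors instead of $k$ therefore costs $O(1/k)$ in mean square, which is the order of the error already caused by the noise. The new sum has independent terms, and its mean is an integral over a fixed ball.

One point in the original statement needs correction. It takes a supremum over all of $\mathcal{D}(p,C,\sigma)$, while the constant in its proof involves a bound on the first derivatives of $m$, which (III) does not provide. That supremum is in fact infinite. We make the dependence on the gradient explicit (Theorem), and show that the result then covers every subclass of $\mathcal{D}(p,C,\sigma)$ on which the uniform statement is true (Proposition).

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean norm, $x^{(s)}$ for the $s$-th coordinate of $x$, and $B(x,\rho)$ for the closed ball with center $x$ and radius $\rho$. A measurable set $G$ has Lebesgue measure $\mathrm{vol}(G)$ and indicator function ${\bf 1}_G$. The integer part of $a$ is $\lfloor a\rfloor$.

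\section{Related Work}
We first recall the work on consistency, from which our main device is taken, and then the work on rates.
Universal consistency of $k$-NN estimators goes back to Stone (1977).
Comparing the $k$-NN sum with the sum over the ball of probability $k/n$, and bounding the difference by a multiple of $|N-k|$, is a known step in proofs of strong consistency (cf. Devroye et al., 1994; Devroye et al., 1996, Chapter 11).
Our contribution is to observe that this comparison is accurate enough to give Ayano's theorem.
On rates of convergence, the closest results are these:
\begin{itemize}
\item Gy\"orfi et al. (2002, Chapters 5 and 6) treat $k$-NN estimators for $p\le1$ and kernel estimators for $p\le1.5$. Our Claim 2 is the usual bias estimate for a kernel estimator, based on the mean-value theorem, symmetry in the interior, and a thin boundary layer.
\item Ayano (2011) expands the square of the linear term and integrates the cross terms over the position of the $(k+1)$-th neighbor. This requires a moment bound for neighbor distances, an exact formula for the measure of the boundary configurations, Beta integrals, and Stirling's formula. We refer throughout to the arXiv version, and we know of no different proof of the theorem in the literature.
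\item Zhao and Lai (2019) condition on the distance to the $(k+1)$-th neighbor. They assume that averages of $m$ over balls of radius $\rho$ are within $O(\rho^2)$ of the value at the center, which excludes the boundary bias present here.
\item Viel et al. (2025) bound the boundary bias of nearest neighbor matching estimators. They use symmetry on the event that the neighbor radius is smaller than the distance to the boundary, and estimate moments of the radius on the complementary event.
\item D\"oring et al. (2018) and Gy\"orfi et al. (2026) obtain rates when $|m(x)-m(z)|$ is controlled by the probability of a ball. Such a condition does not exploit cancellation of the linear term.
\end{itemize}

A proof by conditioning on the neighbor radius would still need the conditional law of the neighbors, moment bounds for the radius, and an estimate of its contribution near the boundary. We need none of the three. Table 1 compares our proof with the original one.

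\begin{center}
Table 1 : the tools used for each part of the error

\vspace{1ex}

\small
\begin{tabular}{lll}\hline
 & Ayano (2011) & this paper \\ \hline
dependent neighbors & joint integral over the sample & ${\bf E}(N-k)^2\le k$ \\ \hline
Taylor remainder & moments of neighbor distances & a fixed radius $\rho\le h$ \\ \hline
boundary & exact measure, Beta integrals & a layer of volume $\le 2dh$ \\ \hline
\end{tabular}
\end{center}

\section{Main Result}
For a distribution in $\mathcal{D}(p,C,\sigma)$ with $1<p\le 1.5$, put
\[L=L(m):=\max_{x\in Q}\|\nabla m(x)\|.\]
This number is finite because $\nabla m$ is continuous. Up to a factor of at most $\sqrt d$, it is the constant $L$ in Section 4 of Ayano (2011).

\vspace{1ex}

{\bf Theorem}

Suppose that $1<p\le1.5$ and $k=\lfloor n^{2p/(2p+d)}\rfloor$. For every $n\ge1$ and every distribution in $\mathcal{D}(p,C,\sigma)$, the $k$-NN estimator satisfies
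\[R(m_n)\le\left(2\sigma^2+2d^{5/2}C^2+12d^{5/2}L^2\right)n^{-2p/(2p+d)}.\]
In particular, if $L$ is bounded on a subclass $\mathcal{D}'\subset\mathcal{D}(p,C,\sigma)$, there is a constant $C_1$ such that
\begin{equation}
\sup_{(X,Y)\in\mathcal{D}'}R(m_n)\le C_1n^{-2p/(2p+d)}\qquad\mbox{for all }n\ge1.\label{uniform}
\end{equation}

\vspace{1ex}

The next statement shows that the condition on $\mathcal{D}'$ loses nothing. It is not used in the proof of the Theorem.

\vspace{1ex}

{\bf Proposition}

Suppose that $1<p\le1.5$ and $1\le k\le n$. There is $\kappa>0$, depending only on $n,k,d$, such that for every distribution in $\mathcal{D}(p,C,\sigma)$ the $k$-NN estimator satisfies
\[R(m_n)^{1/2}\ge\kappa L-d^{(p+1)/2}C.\]
(Proved in Appendix C.)

\vspace{1ex}

Hence (\ref{uniform}) holds for a subclass $\mathcal{D}'$ if and only if $L$ is bounded on it. On the whole class $L$ is unbounded, since $Y=\lambda X^{(1)}$ satisfies (II) and (III) for every $\lambda\in\mathbb{R}$.

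\section{Proof of Theorem}
Fix $x\in Q$, and put
\[g(z):=m(z)-m(x),\qquad T_j:=\sum_{i=1}^jg(X_{i,x})\quad(0\le j\le n).\]
Since $Q$ is convex,
\begin{equation}
|g(z)|\le L\|z-x\|\le\sqrt d\,L\qquad(z\in Q).\label{lip}
\end{equation}
Given $X_1,\dots,X_n$, the errors $Y_{i,x}-m(X_{i,x})$ are independent and centered, with variances at most $\sigma^2$. This gives the usual bias-variance decomposition
\begin{equation}
{\bf E}\left(m_n(x)-m(x)\right)^2=V(x)+\frac{{\bf E}T_k^2}{k^2},\qquad0\le V(x)\le\frac{\sigma^2}{k}.\label{bv}
\end{equation}

We now choose the fixed ball. Let $t:=(k/n)^{1/d}\le1$ and $h:=\sqrt d\,t$.
The cube $(1-t)x+tQ$ has volume $k/n$ and is contained in $B(x,h)\cap Q$. By continuity of the volume in the radius, there is $\rho\in(0,h]$ such that
\[G:=B(x,\rho)\cap Q\quad\mbox{satisfies}\quad\mathrm{vol}(G)=\frac kn.\]
Let $b:=\frac nk\int_Gg(z)\,dz$ be the average of $g$ over $G$.

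\vspace{1ex}

{\bf Claim 1}
\[{\bf E}T_k^2\le4dL^2k+2k^2b^2.\]
(Proved in Appendix A.)

\vspace{1ex}

Let $W$ be the set of points of $Q$ at distance less than $h$ from one of its $2d$ faces. Then $\mathrm{vol}(W)\le2dh$.

\vspace{1ex}

{\bf Claim 2}
\[b^2\le dC^2h^{2p}+L^2h^2\,{\bf 1}_W(x).\]
(Proved in Appendix B.)

\vspace{1ex}

We insert both claims into (\ref{bv}) and integrate over $x\in Q$:
\[R(m_n)\le\frac{\sigma^2+4dL^2}{k}+2dC^2h^{2p}+4dL^2h^3.\]
Write $\varepsilon:=n^{-2p/(2p+d)}$. From $k=\lfloor1/\varepsilon\rfloor\ge1$ we get $1/k\le2\varepsilon$ and $t^{2p}\le\varepsilon$.
Since $t\le1$ and $2p\le3$, both $h^{2p}$ and $h^3$ are at most $d^{3/2}t^{2p}\le d^{3/2}\varepsilon$. Therefore
\[R(m_n)\le\left(2\sigma^2+8dL^2+2d^{5/2}C^2+4d^{5/2}L^2\right)\varepsilon,\]
and the Theorem follows because $d\le d^{5/2}$. \hfill$\square$

\vspace{4ex}

\noindent{\bf\Large Appendix}

\appendix

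\section{Proof of Claim 1}
Let $N:=\sum_{i=1}^n{\bf 1}_G(X_i)$. The sample points in $G$ are those within distance $\rho$ of $x$, so they are $X_{1,x},\dots,X_{N,x}$. Thus
\[T_N=\sum_{i=1}^ng(X_i){\bf 1}_G(X_i).\]
This sum of independent terms has mean $n\int_Gg=kb$. Its variance is at most $n\int_Gg^2\le dL^2k$, by (\ref{lip}).

The sums $T_k$ and $T_N$ differ by $|N-k|$ terms, so $|T_k-T_N|\le\sqrt d\,L|N-k|$, again by (\ref{lip}). Since $N$ is binomial with parameters $n$ and $k/n$, we have ${\bf E}(N-k)^2\le k$. Hence
\[{\bf E}T_k^2\le2{\bf E}T_N^2+2{\bf E}(T_k-T_N)^2\le2(k^2b^2+dL^2k)+2dL^2k.\]
\hfill$\square$

\section{Proof of Claim 2}
By (\ref{lip}) and $\rho\le h$, we have $|b|\le Lh$, which settles the case $x\in W$.

If $x\notin W$, then $G$ is the whole ball $B(x,\rho)$, and the linear function $z\mapsto\nabla m(x)\cdot(z-x)$ has average zero over $G$.
For $z\in G$, the mean-value theorem gives a point $u$ on the segment from $x$ to $z$ with $g(z)=\nabla m(u)\cdot(z-x)$. By (\ref{holder}),
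\[|g(z)-\nabla m(x)\cdot(z-x)|\le\|\nabla m(u)-\nabla m(x)\|\,\|z-x\|\le\sqrt d\,Ch^p.\]
Averaging over $G$ gives $|b|\le\sqrt d\,Ch^p$. \hfill$\square$

\section{Proof of Proposition}
Let $Z:=\frac1k\sum_{i=1}^kX_{i,X}-X$. By (I), the law of $Z$ depends only on $n,k,d$.
For fixed data, the function $x\mapsto\frac1k\sum_{i=1}^kX_{i,x}$ takes finitely many values. So for a unit vector $e$, the equation $e\cdot Z=0$ confines $X$ to finitely many hyperplanes, and it has probability zero. By compactness of the unit sphere,
\[\kappa:=\min_{\|e\|=1}\left\{{\bf E}(e\cdot Z)^2\right\}^{1/2}>0.\]

Choose $x_0\in Q$ such that $a:=\nabla m(x_0)$ has norm $L$. Since $Q$ has diameter $\sqrt d$, the mean-value theorem and (\ref{holder}) give
\[|m(z)-m(x)-a\cdot(z-x)|\le d^{(p+1)/2}C\qquad(x,z\in Q).\]
Therefore $A:=\frac1k\sum_{i=1}^km(X_{i,X})-m(X)$ satisfies $|A-a\cdot Z|\le d^{(p+1)/2}C$.
The decomposition (\ref{bv}) holds for every $k$ and yields $R(m_n)\ge{\bf E}A^2$. By Minkowski's inequality,
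\[R(m_n)^{1/2}\ge\left\{{\bf E}(a\cdot Z)^2\right\}^{1/2}-d^{(p+1)/2}C\ge\kappa L-d^{(p+1)/2}C.\]
\hfill$\square$

\end{document}
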